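\documentclass[twocolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\E}{\mathsf{E}}
\newcommand{\Xv}{\mathbf{X}}
\newcommand{\Yv}{\mathbf{Y}}
\newcommand{\Zv}{\mathbf{Z}}
\newcommand{\Uv}{\mathbf{U}}
\newcommand{\Vv}{\mathbf{V}}
\newcommand{\Wv}{\mathbf{W}}
\newcommand{\Dv}{\mathbf{D}}
\newcommand{\Ut}{\tilde{\mathbf{U}}}
\newcommand{\CN}{\mathrm{CN}}
\newcommand{\herm}{\mathsf{H}}
\newcommand{\Rcs}{R_\mathrm{CS}}
\newcommand{\Rpdf}{R_\mathrm{PDF}}
\newcommand{\Dpdf}{\Delta_\mathrm{PDF}}
\newcommand{\Jcs}{J_\mathrm{CS}}

\begin{document}
\title{The Approximate Capacity of the\\ MIMO Relay Channel: A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}
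\maketitle

\begin{abstract}
A short proof is given of the theorem of Jin and Kim that partial
decode--forward comes within $\min(t_1,r_2)$ bits of the cutset bound of the
full-duplex complex Gaussian relay channel with $t_1$ sender antennas and
$r_2$ receiving antennas at the relay. The proof consists of the chain rule
and one entropy inequality. It needs no Gaussian inputs, conditional
covariances, or determinants. A second proof, based on counting, shows that
the relay need only decode a subset of its eigenmodes. Finally, for a receiver
with $r_3$ antennas, the worst-case gap between the two bounds is shown to be
exactly $\min(t_1,r_2,r_3)$ bits.
\end{abstract}

\section{Introduction}

In the relay channel of van der Meulen~\cite{vdM}, one node helps a sender
reach a receiver. Cover and El Gamal~\cite{CEG} bounded its capacity from
above by the cutset bound, and from below by several coding schemes. One of
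these is partial decode--forward, in which the relay recovers only a part of
the message. For the single-antenna Gaussian channel, the better of full
decoding and direct transmission is already within one bit of the cutset
bound~\cite{ADT}.

With multiple antennas this is no longer so, and the message has to be split.
Jin and Kim~\cite[Th.~1]{JK} showed that partial decode--forward then loses at
most $\min(t_1,r_2)$ bits, whatever the channel gains. They gave two proofs,
both of which take the auxiliary random variable to be a conditionally
independent copy of the relay output. The first evaluates the resulting rate
directly, and the second evaluates only its loss from the cutset
bound~\cite[Prop.~8]{JK}. Both proofs
\begin{enumerate}
\item reduce the cutset bound to Gaussian inputs,
\item compute the covariance of the sender input given the relay input and
output, by a Schur complement and a matrix inversion identity,
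\item rearrange determinants by Sylvester's identity, and
\item finish with a determinant inequality~\cite[Lemma~1]{JK}.
\end{enumerate}

We know of no simpler proof in the literature. Distributed
decode--forward~\cite{LKK} extends the same auxiliary variable to networks,
again with Gaussian inputs. Gerdes, Hellings, Weiland, and
Utschick~\cite{GHWU} proved that Gaussian inputs are optimal for partial
decode--forward. Hellings, Gest, Wiegart, and Utschick~\cite{HGWU} found the
best split, for a given nonsingular conditional input covariance, in terms of
generalized eigenvalues. These results rest on channel enhancement and are not
used here.

The purpose of this paper is to remove all four steps listed above. Its
contents, and their debts to earlier work, are these.
\begin{itemize}
\item We prove the theorem of Jin and Kim by subtracting the copy from the
relay output, so that the signal cancels and only noise is left
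(Theorem~\ref{thm:gap}). The auxiliary variable and the form of the loss are
theirs. The subtraction comes from the constant-gap analysis of the
interference channel by Telatar and Tse~\cite{TT}, as presented
in~\cite[Ch.~6]{EGK}. What we add is the observation that, combined with a
projection, it replaces the whole matrix calculation.

\item We give a second proof that does without the copy
(Proposition~\ref{prop:count}). The relay decodes a subset of its eigenmodes,
and the gap is at most the logarithm of the number of subsets. The scheme is
of the zero-forcing type studied by Gerdes, Weiland, and Utschick~\cite{GWU}.
The counting argument appears to be new.

\item We refine the first proof to lower the gap to $\min(t_1,r_2,r_3)$, and
show that no smaller constant holds for all channel gains
(Theorem~\ref{thm:sharp}). We have not found this statement elsewhere.
\end{itemize}

Section~\ref{sec:setup} defines the two bounds and states the results.
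Section~\ref{sec:subtract} is the complete proof of the theorem of Jin and
Kim, and depends on nothing that follows it. Sections~\ref{sec:count}
and~\ref{sec:sharp} prove the two supplements.

Logarithms are to base~$2$, and $h$ is differential entropy. We write
$A^\herm$ for the conjugate transpose of $A$, $|A|$ for its determinant, and
$[1:d]$ for $\{1,\ldots,d\}$. ``Gaussian'' means zero-mean, jointly circularly
symmetric complex Gaussian, and $\CN(0,K)$ is such a distribution with
covariance $K$.

\section{Problem Setup and Main Results}\label{sec:setup}

The sender transmits $\Xv_1\in\mathbb{C}^{t_1}$ and the relay transmits
$\Xv_2\in\mathbb{C}^{t_2}$. The relay and the receiver observe, respectively,
\begin{align*}
\Yv_2 &= G_{21}\Xv_1+\Zv_2,\\
\Yv_3 &= G_{31}\Xv_1+G_{32}\Xv_2+\Zv_3.
\end{align*}
The gain matrices are fixed and arbitrary. The noises
$\Zv_2\sim\CN(0,I_{r_2})$ and $\Zv_3\sim\CN(0,I_{r_3})$ are independent of each
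other and of the inputs. An input distribution is \emph{admissible} if
$\E\|\Xv_j\|^2\le P$ for $j=1,2$. An \emph{auxiliary variable} is any $\Uv$
such that $(\Uv,\Xv_1,\Xv_2)$ is independent of $(\Zv_2,\Zv_3)$. Put
\begin{align*}
\Jcs &= I(\Xv_1;\Yv_2,\Yv_3|\Xv_2),\\
J(\Uv) &= I(\Uv;\Yv_2|\Xv_2)+I(\Xv_1;\Yv_3|\Xv_2,\Uv).
\end{align*}
The following classical bounds serve here only to define the quantities being
compared.

\begin{proposition}[Cutset and partial decode--forward bounds
{\cite[Ths.~4 and~7]{CEG}}]
The capacity $C$ satisfies $\Rpdf\le C\le\Rcs$, where
\begin{align}
\Rcs &= \sup\min\{I(\Xv_1,\Xv_2;\Yv_3),\,\Jcs\},\label{eq:cs}\\
\Rpdf &= \sup\min\{I(\Xv_1,\Xv_2;\Yv_3),\,J(\Uv)\}.\label{eq:pdf}
\end{align}
Both suprema run over admissible inputs, and the second also runs over
auxiliary variables.
\end{proposition}

Let $\Dpdf=\Rcs-\Rpdf$ and $d=\rank G_{21}$. Our main object is the following
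theorem.

\begin{theorem}[Jin and Kim {\cite[Th.~1]{JK}}]\label{thm:gap}
For all channel gains and every power constraint,
\[
\Dpdf\le d\le\min(t_1,r_2).
\]
\end{theorem}

The second proof of Theorem~\ref{thm:gap} rests on the next inequality, in
which $\Wv_S=(W_i: i\in S)$.

\begin{proposition}\label{prop:count}
Every Gaussian input can be realized as $\Xv_1=L\Xv_2+T\Wv$, with
$\Wv\sim\CN(0,I_{t_1})$ independent of $\Xv_2$, in such a way that $G_{21}T$
has orthogonal columns and
\begin{equation}\label{eq:count}
2^{\Jcs}\le\sum_{S\subseteq[1:d]}2^{J(\Wv_S)}.
\end{equation}
\end{proposition}

The number of receiver antennas also limits the gap, and this gives the best
possible constant.

\begin{theorem}\label{thm:sharp}
For all channel gains and every power constraint,
\begin{equation}\label{eq:ranks}
\Dpdf\le\min(\rank G_{21},\,\rank G_{31}).
\end{equation}
For fixed $t_1,t_2,r_2,r_3\ge1$ and $P>0$,
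\begin{equation}\label{eq:worst}
\sup_{G_{21},G_{31},G_{32}}\Dpdf=\min(t_1,r_2,r_3).
\end{equation}
\end{theorem}

\section{Partial Decode--Forward}

\subsection{Cancelling the Signal (Proof of Theorem~\ref{thm:gap})}
\label{sec:subtract}

The first terms in \eqref{eq:cs} and \eqref{eq:pdf} are the same. It therefore
suffices to find, for each admissible input, an auxiliary variable with
$\Jcs-J(\Uv)\le d$.

Let $\Uv=G_{21}\Xv_1+\Zv_2'$, where $\Zv_2'\sim\CN(0,I_{r_2})$ is independent
of the inputs and the noises. Exchanging $\Zv_2$ and $\Zv_2'$ shows that
\begin{equation}\label{eq:swap}
I(\Xv_1;\Yv_3|\Xv_2,\Uv)=I(\Xv_1;\Yv_3|\Xv_2,\Yv_2).
\end{equation}
Let $\Pi$ be the orthogonal projection onto the range of $G_{21}$, so that
$\Yv_2-\Pi\Uv=\Zv_2-\Pi\Zv_2'$. Then
\begin{align}
\Jcs-J(\Uv)
&\overset{(a)}{=} I(\Xv_1;\Yv_2|\Xv_2)-I(\Uv;\Yv_2|\Xv_2)\notag\\
&= h(\Yv_2|\Xv_2,\Uv)-h(\Zv_2)\label{eq:loss}\\
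&\overset{(b)}{\le} h(\Zv_2-\Pi\Zv_2')-h(\Zv_2)\notag\\
&\overset{(c)}{=} d.\notag
\end{align}
Step $(a)$ is the chain rule together with \eqref{eq:swap}. In $(b)$ we
subtract $\Pi\Uv$ from $\Yv_2$ and then drop the conditioning. For $(c)$,
subtracting $\Pi\Zv_2'$ doubles the variance of the white noise $\Zv_2$ in $d$
orthogonal complex directions and leaves the others unchanged; each doubling
adds one bit. All terms are finite by the power constraint. This proves
Theorem~\ref{thm:gap}.\hfill$\square$

\begin{remark}
Only step $(c)$ uses the shape of the noise. If $\Zv_2$ and $\Zv_3$ are any
independent noises with finite second moments and finite differential
entropies, the same lines give $\Dpdf\le h(\Zv_2-\Pi\Zv_2')-h(\Zv_2)$, where
$\Zv_2'$ is an independent copy of $\Zv_2$.
\end{remark}

\begin{remark}
The companion bound $\Rcs\le2\Rpdf$ of \cite[Th.~2]{JK} needs no matrices
either. The two outputs are independent given the inputs, so
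\begin{align*}
\Jcs&\le I(\Xv_1;\Yv_2|\Xv_2)+I(\Xv_1;\Yv_3|\Xv_2)\\
&=J(\Xv_1)+J(\emptyset),
\end{align*}
and one of the last two terms is at least $\Jcs/2$. This is the mutual
information form of an inequality used in~\cite{JK}.
\end{remark}

\subsection{Counting Subsets (Proof of Proposition~\ref{prop:count} and Second
Proof of Theorem~\ref{thm:gap})}\label{sec:count}

For a Gaussian input, $\Xv_1-\E(\Xv_1|\Xv_2)$ is independent of $\Xv_2$, which
gives a realization $\Xv_1=L\Xv_2+T\Wv$. A unitary rotation does not change
the distribution of $\Wv$. By the singular value decomposition, we may
therefore assume that
\[
A:=(G_{21}T)^\herm(G_{21}T)=\diag(a_1,\ldots,a_d,0,\ldots,0),
\]
with $a_i\ge0$. Let $B=I_{t_1}+(G_{31}T)^\herm(G_{31}T)$, and let $B_{S^c}$ be
$B$ with the rows and columns in $S$ deleted. The empty matrix has
determinant~$1$.

Recall that $I(\Wv;H\Wv+\Zv)=\log|I+H^\herm H|$ for independent Gaussian $\Wv$
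and $\Zv$ with identity covariances. Given $\Xv_2$, the relay sees the streams
$W_i$ through parallel channels with signal-to-noise ratios $a_i$. Given also
$\Wv_S$, the receiver sees only the streams outside $S$. Hence
\[
2^{\Jcs}=|A+B|,\qquad
2^{J(\Wv_S)}=|B_{S^c}|\prod_{i\in S}(1+a_i).
\]
Since the determinant is linear in each row,
\[
|A+B|=\sum_{S\subseteq[1:d]}|B_{S^c}|\prod_{i\in S}a_i,
\]
and a comparison term by term proves \eqref{eq:count}.\hfill$\square$

To recover Theorem~\ref{thm:gap}, note that the sum in \eqref{eq:count} has
$2^d$ terms, so $J(\Wv_S)\ge\Jcs-d$ for some $S$. Moreover, Gaussian inputs
suffice in \eqref{eq:cs}~\cite{WZH}. Indeed, by the maximum entropy property,
replacing an input by the Gaussian one with the same second-moment matrix
decreases neither $h(\Yv_3)$ nor $h(\Yv_2,\Yv_3|\Xv_2)$.

\subsection{The Worst-Case Gap (Proof of Theorem~\ref{thm:sharp})}
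\label{sec:sharp}

As just noted, we may take the input to be Gaussian in proving
\eqref{eq:ranks}. Starting from the variable $\Uv$ of
Section~\ref{sec:subtract}, we add to it the part of the remaining signal that
the receiver cannot see. Define
\begin{gather*}
\Dv=\Xv_1-\E(\Xv_1|\Xv_2,\Uv),\qquad \Vv=\E(\Dv|G_{31}\Dv),\\
\Ut=(\Uv,\Dv-\Vv).
\end{gather*}
Then $\Ut$ is an auxiliary variable, $G_{31}\Vv=G_{31}\Dv$, and $\Xv_1-\Vv$ is
a function of $(\Xv_2,\Ut)$. By joint Gaussianity, $\Dv$ is independent of
$(\Xv_2,\Uv)$, and $\Vv$ is independent of $\Dv-\Vv$. Thus $\Vv$ is independent
of $(\Xv_2,\Ut)$, and
\begin{align*}
h(\Yv_3|\Xv_2,\Ut)&=h(G_{31}\Vv+\Zv_3)\\
&=h(G_{31}\Dv+\Zv_3)=h(\Yv_3|\Xv_2,\Uv).
\end{align*}
It follows that \eqref{eq:swap}, and with it \eqref{eq:loss}, holds for $\Ut$
as well. Writing $\Sigma=\Cov(G_{21}\Vv)$, we obtain
\[
\Jcs-J(\Ut)=h(G_{21}\Vv+\Zv_2)-h(\Zv_2)=\log|I_{r_2}+\Sigma|.
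\]
The decomposition
\[
-\Zv_2'=G_{21}\Vv+\bigl[G_{21}(\Xv_1-\Vv)-\Uv\bigr]
\]
has independent summands, so every eigenvalue of $\Sigma$ is at most~$1$.
Therefore $\Jcs-J(\Ut)\le\rank\Sigma$. Since $\Vv$ is a linear function of
$G_{31}\Dv$, the rank of $\Sigma$ is at most that of $G_{21}$ and at most that
of $G_{31}$. This proves \eqref{eq:ranks}, and so the upper bound in
\eqref{eq:worst}.

For the lower bound, let $m=\min(t_1,r_2,r_3)$. Let $G_{21}$ and $G_{31}$ each
have $gI_m$ as their upper left block, let $G_{32}$ have upper left entry
$\gamma$, and set all other entries to zero; here $g,\gamma>0$. Given $\Xv_2$,
the channels from the sender to the relay and to the receiver are identical,
apart from coordinates that are pure noise. Every admissible input and every
auxiliary variable therefore satisfy
\begin{align*}
J(\Uv)&=I(\Uv;\Yv_2|\Xv_2)+I(\Xv_1;\Yv_2|\Xv_2,\Uv)\\
&=I(\Xv_1;\Yv_2|\Xv_2)\le m\log(1+g^2P/m).
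\end{align*}
In the cutset bound, use independent Gaussian signals with power $P/m$ on each
of the first $m$ sender antennas and power $P$ on the first relay antenna. Then
$\Jcs=m\log(1+2g^2P/m)$, while
\[
I(\Xv_1,\Xv_2;\Yv_3)\ge I(\Xv_2;\Yv_3|\Xv_1)=\log(1+\gamma^2P).
\]
For each $g$, choose $\gamma$ so large that the last quantity exceeds $\Jcs$.
Then
\[
\Dpdf\ge m\log\frac{m+2g^2P}{m+g^2P},
\]
and the right-hand side tends to $m$ as $g\to\infty$.\hfill$\square$

\end{document}
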